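\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theos}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{lems}{Lemma}
\newtheorem{cors}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Sph}{\mathcal{M}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\begin{center}
{\bf\LARGE Clustering guarantees for pre- and post-normalized\\[4pt]
self-attention with finite residual steps}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study whether the tokens in a deep self-attention network collapse to a
single direction. For long contexts, existing almost-everywhere guarantees
replace the layers by a differential equation. For pre-normalization, the
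placement used in most language models, they also leave open the
possibility that some token norm stops growing. We remove both restrictions
in the standard single-head model with isotropic weights. For any number of
tokens, any temperature and any size of residual step, the pre-normalized
and post-normalized networks both drive almost every input to one cluster.
The same holds for the pre-normalized differential equation. Our analysis
rests on two facts. The attention energy is convex, so that a layer
increases it however large the step. Moreover, pre-normalized layers are
eventually injective and expand volume, at a rate that is incompatible with
stalled norms. We also describe the final phase: post-normalization shrinks
the differences between tokens at an explicit rate, whereas under
pre-normalization these differences converge to non-zero limits.
\end{abstract}

\section{Introduction}

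A transformer~\cite{vaswani} updates a collection of vectors, known as
tokens, by repeatedly adding to each one a softmax-weighted average of all
of them. With increasing depth the tokens tend to become alike, a
phenomenon known as rank collapse or clustering~\cite{dong,glpr}. Since the
weights depend on the tokens, and since tokens are normalized in every
layer, this behavior does not follow from the theory of linear averaging.
It is therefore natural to ask for which networks and inputs it must occur.

Much of the existing theory concerns a model of Geshkovski et
al.~\cite{glpr}, in which the weight matrices are multiples of the identity
and depth is a continuous variable. The tokens then follow a gradient flow
on a product of spheres. For tokens in $\real^d$ with $d\ge3$, this flow
reaches a single cluster from almost every
input~\cite{markdahl,crmb,glpr}; the case $d=2$ was settled by Polyanskiy
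et al.~\cite{pry}. The flow differs from a stack of attention layers in two
respects. First, the residual step of a layer is not infinitesimal, and
nobody tunes it to the smoothness of an energy. Second, the flow models
\emph{post-normalization}, in which tokens are returned to the sphere after
each layer. Most current models use \emph{pre-normalization}~\cite{xiong},
in which only the input to the attention block is normalized.

Karagodin et al.~\cite{kgpr} studied the second issue in continuous time.
They showed that under pre-normalization each token moves at a speed
inversely proportional to its norm. They then proved a dichotomy: almost
surely, either the tokens cluster, or the growth rate of some token norm
has limit inferior zero. They excluded the second alternative for
$n\le e^\beta$ tokens, where $\beta$ is the inverse temperature. For longer
contexts the difficulty is real, since there are stationary configurations
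at which some norms do not grow. The ratios between token speeds are then
unbounded, and the usual arguments for convergence and saddle avoidance
break down.

The main contribution of this paper is to prove clustering without either
restriction. We analyze the layers themselves, with residual steps of any
size, and show that stalled norms occur only for a null set of inputs.

Several other papers consider attention in discrete time. Dong et
al.~\cite{dong} and Wu et al.~\cite{wu} prove collapse for networks without
residual connections, under conditions on the weights or the input. Alcalde
et al.~\cite{alcalde} relate the zero-temperature limit to the Frank--Wolfe
method. Altafini~\cite{altafini} studies the asymptotics of a discrete-time
model on the sphere, and Fedorov et al.~\cite{fedorov} treat random value
matrices with residual steps that shrink with the depth. We are not aware
of an earlier almost-everywhere guarantee for pre-normalization that covers
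all $n$ and $\beta$, in either discrete or continuous time.

Our proofs draw on a number of known ideas. Attention with fixed keys is a
step of the concave-convex procedure~\cite{yuille,ramsauer}, and Yang et
al.~\cite{yang} derive self-attention by majorization. Maximizing the
linearization of a convex function over a compact set is the generalized
power method~\cite{journee}. Khamaru and Wainwright~\cite{kw} showed that
for a smooth function minus a convex one, the convex part does not restrict
the step size, either in the descent inequality or in the injectivity of the
update; our ascent and injectivity arguments use convexity in the same way.
We also use the \L ojasiewicz argument of Absil et al.~\cite{absil}, and
standard methods of saddle avoidance~\cite{lee,ppw,mb}. The use of volume
expansion to exclude a behavior almost everywhere is in the spirit of
Rantzer~\cite{rantzer}.

\subsection*{Overview of our results}
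\begin{itemize}
\item Proposition~\ref{PropAscent} shows that the attention energy is
  strictly convex, and that every layer increases it.
\item Theorem~\ref{ThmPost} establishes clustering from almost every input
  for post-normalized layers.
\item Our main result (Theorem~\ref{ThmPre}) does so for pre-normalized
  layers. Theorem~\ref{ThmFlow} is its continuous-time counterpart, and
  eliminates the second alternative in the dichotomy of~\cite{kgpr} for
  pre-normalization.
\item Corollary~\ref{CorRates} describes how fast the tokens approach one
  another in each network.
\end{itemize}

\paragraph{Notation:}
Norms are Euclidean. We write $\Xs=(\real^d\setminus\{0\})^n$ and
$\Sph=(\mathbb S^{d-1})^n$, and define $N:\Xs\to\Sph$ by
$N(x)_i=x_i/\|x_i\|$. For $x\in\Xs$ we set $r_i=\|x_i\|$ and
$\rho(x)=\min_i r_i$. The tangent space of $\Sph$ at $\theta$ is
$\Tan_\theta$, and $\Pi_\theta$ is the orthogonal projection onto it.
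``Almost every'' refers to Lebesgue measure on $\Xs$ and to surface measure
on $\Sph$. The positive constants $c,C$ may change from line to line.

\section{Problem setup}

Fix integers $n,d\ge2$ and an inverse temperature $\beta>0$. For
$\theta\in\Sph$, the self-attention map $A=(A_1,\dots,A_n)$ is given by
\begin{align*}
W_{ij}=e^{\beta\ip{\theta_i}{\theta_j}},\qquad Z_i=\sum_{j=1}^nW_{ij},\qquad
P_{ij}=\frac{W_{ij}}{Z_i},\qquad A_i(\theta)=\sum_{j=1}^nP_{ij}\theta_j .
\end{align*}
Note that $\|A_i\|\le1$ and $1\le e^\beta\le Z_i\le ne^\beta$. Given
residual weights $\{h_t\}_{t\ge0}$, we study the recursions
\begin{align}
\text{post-normalization:}\qquad&\theta^{t+1}=N\big(\theta^t+h_tA(\theta^t)\big),
\label{EqnPost}\\
\text{pre-normalization:}\qquad&x^{t+1}=x^t+h_tA(\theta^t),
\quad\text{where }\theta^t=N(x^t).\label{EqnPre}
\end{align}
A \emph{trajectory} is a solution that never requires normalizing a zero
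vector. We set $H_t=\sum_{\tau<t}h_\tau$.

\paragraph{Assumption RW:} The weights $h_t$ are positive and
non-increasing, and $H_t\to\infty$.

\medskip\noindent
This assumption covers the usual choice $h_t\equiv1$, every other constant,
and schedules such as $h_t=(t+1)^{-1/2}$. Scalar gains in the query, key and
value maps are absorbed into $\beta$ and $h_t$.

As in past work~\cite{glpr}, we use the energy
\begin{align*}
E(\theta)=\frac1{2\beta}\sum_{i,j=1}^ne^{\beta\ip{\theta_i}{\theta_j}},
\qquad\text{with Euclidean gradient}\quad
\nabla_iE=\sum_jW_{ij}\theta_j=Z_iA_i.
\end{align*}
We split attention into its radial and tangential parts, writing
$A_i=\lambda_i\theta_i+g_i$ with $\ip{g_i}{\theta_i}=0$. A point
$\theta\in\Sph$ is \emph{critical} for $E$ on $\Sph$ exactly when $g=0$. It
is a \emph{consensus} if $\theta_1=\dots=\theta_n$. We let $Z$, $\Lambda$
and $R$ denote the operators that multiply the $i$-th block of a vector by
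$Z_i$, $\lambda_i$ and $r_i$ respectively.

\section{Main results}

We begin with an ascent property common to both networks, and then treat
each network in turn.

\subsection{Ascent without a step size condition}

\begin{props}\label{PropAscent}
The energy $E$ is strictly convex on $(\real^d)^n$. Moreover, let $h>0$,
and suppose that $x$ and $x^+=x+hA(N(x))$ belong to $\Xs$. Let
$\theta,\theta^+$ be their directions and $r_i,r_i^+$ their token norms.
Then the gain $\Delta=E(\theta^+)-E(\theta)$ has the following properties.
\begin{enumerate}
\item[(a)] We have
\begin{align}\label{EqnAscent}
\Delta\ge\sum_{i=1}^n\frac{r_i+r_i^+}{2h}\,\|\theta_i^+-\theta_i\|^2,
\qquad\text{and}\qquad
\|\theta_i^+-\theta_i\|\ge\frac{h\|g_i(\theta)\|}{r_i^+}.
\end{align}
\item[(b)] We have $\|\theta^+-\theta\|\le\omega(\Delta)$, where $\omega$
is a non-decreasing function that depends only on $(n,d,\beta)$, and
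$\omega(\delta)\to0$ as $\delta\to0$.
\end{enumerate}
\end{props}
\noindent See Appendix~\ref{AppAscent} for the proof. A post-normalized
layer corresponds to $r_i=1$. Thus, along any trajectory of either network,
the gains are non-negative and summable, and
$\|\theta^{t+1}-\theta^t\|\to0$.

\subsection{Post-normalized networks}

\begin{theos}\label{ThmPost}
Under Assumption RW, the recursion~\eqref{EqnPost} has the following
properties.
\begin{enumerate}
\item[(a)] Every trajectory has finite length and converges to a critical
point.
\item[(b)] Almost every $\theta^0\in\Sph$ generates a trajectory whose
limit is a consensus.
\end{enumerate}
\end{theos}
\noindent See Appendix~\ref{AppPost} for the proof of this theorem.

\paragraph{Comments:} There is no upper bound on $h_0$. When $h_t>1$, a
layer can reverse the direction of a token, and the layer map can be
discontinuous. An exceptional set of inputs is unavoidable, since a regular
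polygon on a great circle is a fixed point.

\subsection{Pre-normalized networks}

We now state our main result.

\begin{theos}\label{ThmPre}
Under Assumption RW, almost every $x^0\in\Xs$ generates a trajectory of the
recursion~\eqref{EqnPre}, and there is a unit vector $u=u(x^0)$ such that
\begin{align*}
\frac{x_i^t}{H_t}\to u\qquad\text{for all } i=1,\dots,n.
\end{align*}
In particular, the directions $\theta^t$ converge to a consensus.
\end{theos}
\noindent See Appendix~\ref{AppPre} for the proof of this theorem.

\subsubsection{Comments on stalled norms}

Suppose that $k$ tokens point in a direction $u$ and $\ell$ tokens point in
the direction $-u$, where $\ell=ke^{2\beta}$. The first group then receives
zero attention output, so its norms stay fixed while those of the second
group diverge. Hence no argument that applies to every trajectory can show
that the norms remain comparable.

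Our proof uses volume instead. Roughly speaking, layer $t$ expands volume
by a factor of at least $1+h_t/(n^2\rho(x^t))$. On the other hand, a
bounded set of inputs occupies a region of volume $O(H_t^{nd})$ after $t$
layers. For almost every input, the smallest norm must therefore be of
order $H_t$ in an averaged sense, and this suffices for convergence. The
delicate step is to show that the layers do not fold space onto itself.
Convexity makes $\nabla E$ monotone, but the softmax denominators interfere
with this property, and their effect is amplified for tokens of small norm.
Lemma~\ref{LemMono} controls this effect.

\subsubsection{Consequences for the continuous-time model}

The same method applies to the equation studied by Karagodin et
al.~\cite{kgpr}.

\begin{theos}\label{ThmFlow}
For almost every $x(0)\in\Xs$, the solution of $\dot x=A(N(x))$ exists for
all $t\ge0$. Moreover, there is a unit vector $u$ such that $x_i(t)/t\to u$
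and $\dot r_i(t)\to1$ for all $i$.
\end{theos}
\noindent See Appendix~\ref{AppFlow} for the proof.

\section{Rates of collapse}

Although both networks align the tokens, they do so in different ways.
Karagodin et al.~\cite{kgpr} identified a contrast between exponential and
polynomial rates in continuous time, for tokens started in a narrow cone.
The following statement holds for the layers, from almost every input.

\begin{cors}\label{CorRates}
Under Assumption RW, for almost every input and all $i\ne j$:
\begin{enumerate}
\item[(a)] Under post-normalization,
$\|\theta_i^t-\theta_j^t\|\prod_{\tau<t}(1+h_\tau)$ converges to a limit in
$(0,\infty)$.
\item[(b)] Under pre-normalization, $x_i^t-x_j^t$ converges to a non-zero
vector, and $\|\theta_i^t-\theta_j^t\|=O(1/H_t)$.
\end{enumerate}
\end{cors}
\noindent See Appendix~\ref{AppRates} for the proof.

\paragraph{Comments:} With $h_t\equiv1$, each post-normalized layer
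asymptotically halves all distances. A pre-normalized network preserves
non-zero differences between tokens in its residual stream, and hides them
behind a common component that grows linearly.

\section{Discussion}

We have shown that clustering in isotropic self-attention requires neither
small residual steps nor a condition on the growth of the token norms. Our
guarantees are asymptotic: they do not bound the number of layers spent
near configurations with several clusters.

A number of questions remain. We have considered one head, with isotropic
weights and no feed-forward block. In addition, our results do not cover
schemes that also normalize the output of attention, such as the Peri-LN
and nGPT schemes considered in~\cite{kgpr}. Their updates are singular
where $A_i=0$, and we do not know whether they expand volume near such
points.

\appendix

\section{Technical background}

In this appendix, we collect facts about the critical points of $E$, and
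about null sets.

\subsection{Critical points of the energy}

Let $K$ be the symmetric operator on $\Tan_\theta$ obtained by restricting
the quadratic form $\nabla^2E(\theta)$:
\begin{align}\label{EqnK}
\ip{v}{Kv}=\sum_{i,j}W_{ij}\ip{v_i}{v_j}
+\frac\beta2\sum_{i,j}W_{ij}\big(\ip{v_i}{\theta_j}+\ip{\theta_i}{v_j}\big)^2 .
\end{align}
Expanding the exponential gives, for all $\theta,v\in(\real^d)^n$,
\begin{align}\label{EqnTensor}
\sum_{i,j}W_{ij}\ip{v_i}{v_j}
=\sum_{k\ge0}\frac{\beta^k}{k!}\Big\|\sum_i\theta_i^{\otimes k}\otimes v_i\Big\|^2\ge0 .
\end{align}
Hence $K\succeq0$. If $v$ is a unit vector supported on one token, then
$\ip{v}{Kv}\ge e^\beta$. The Hessian of $E$ on $\Sph$ is $K-Z\Lambda$.
Differentiating $A_i=\nabla_iE/Z_i$ shows that
\begin{align}\label{EqnDA}
\Pi_\theta DA(\theta)=Z^{-1}K\quad\text{on }\Tan_\theta,
\qquad\text{whenever $\theta$ is critical.}
\end{align}

\begin{lems}[\cite{markdahl,crmb} for $d\ge3$; \cite{pry} for $d=2$]
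\label{LemLandscape}
For every $\beta>0$, at each critical point that is not a consensus, the
Hessian $K-Z\Lambda$ has a positive eigenvalue.
\end{lems}

For $d\ge3$ the proof is short, and we include it. For $e\in\real^d$ take
$v_i=e-\ip{e}{\theta_i}\theta_i$, and sum $\ip{v}{(K-Z\Lambda)v}$ over an
orthonormal basis of vectors $e$. With $c_{ij}=\ip{\theta_i}{\theta_j}$,
the result is
\begin{align*}
\sum_{i,j}W_{ij}(1-c_{ij})\big\{d-2-c_{ij}+\beta(1-c_{ij}^2)\big\},
\end{align*}
which is positive unless every $c_{ij}$ equals one. We rely on the
paper~\cite{pry} only when $d=2$.

\subsection{Null sets}

\begin{lems}\label{LemNull}
In either network, almost every input generates a trajectory. Moreover, for
each $t$ and each null set $S$, the inputs whose state at layer $t$ lies in
$S$ form a null set.
\end{lems}
\begin{proof}
By the inverse function theorem, it suffices to show that each layer is
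smooth with invertible derivative outside a closed null set. We use the
fact that a non-zero analytic function on a connected manifold has a null
zero set. For pre-normalization, the Jacobian determinant is analytic on
the connected set $\Xs$, and tends to one as $\rho(x)\to\infty$.

For post-normalization, put $z(\theta)=\theta+hA(\theta)$, and let
$J(\theta)$ be the determinant of the linear map
$w\mapsto Dz(\theta)\Pi_\theta w+(\ip{w_i}{\theta_i}z_i)_{i=1}^n$ on
$(\real^d)^n$. This function is analytic on $\Sph$. Where it is non-zero,
all $z_i$ are non-zero and $D(N\circ z)$ is invertible. At a consensus we
have $z=(1+h)\theta$ and $\Pi_\theta Dz=I+hZ^{-1}K$, so that $J\neq0$.
\end{proof}

The next lemma is a standard cone argument; see~\cite{ppw,mb} for related
statements.

\begin{lems}\label{LemCone}
Consider a recursion $y^{t+1}=y^t+\gamma_tf_t(y^t)$ in Euclidean space,
where $\gamma_t>0$, $\sum_t\gamma_t=\infty$, and $f_t\to f$ in $C^1$ near a
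point $y^*$. Suppose that the eigenvalues of $Df(y^*)$ are real, that one
is positive, and that each eigenvalue $\sigma$ satisfies
$\gamma_t\sigma\ge-1$ for large $t$. Then there is a neighborhood $\Nb$ of
$y^*$ such that, for all large $t_0$, the states $y^{t_0}$ whose forward
orbit stays in $\Nb$ form a null set.
\end{lems}
\begin{proof}
Let $\sigma_+$ be the smallest positive eigenvalue, and set
$\epsilon=\sigma_+/8$. By triangularizing $Df(y^*)$ and rescaling the
basis, we obtain coordinates and a ball $\Nb$ on which $Df_t$ is within
$\epsilon$, in operator norm, of the diagonal matrix of eigenvalues for all
large $t$. Write the difference of two orbits in $\Nb$ as $(p^t,q^t)$, where
$p$ collects the coordinates with positive eigenvalues. Then
\begin{align*}
\|p^{t+1}\|-\|q^{t+1}\|\ge(1+\gamma_t\sigma_+)\|p^t\|-\|q^t\|
-2\gamma_t\epsilon\big(\|p^t\|+\|q^t\|\big).
\end{align*}
If $\|p^t\|-\|q^t\|$ is positive, it grows by a factor of at least
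$1+\gamma_t\sigma_+/2$ in each step and diverges, which is impossible. Thus
each affine subspace parallel to the $p$-coordinates contains at most one
state whose orbit stays in $\Nb$. Fubini's theorem completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{PropAscent}}\label{AppAscent}

\paragraph{Strict convexity:}
Let $\theta'=\theta+v$ and
$s_{ij}=\ip{\theta'_i}{\theta'_j}-\ip{\theta_i}{\theta_j}$. The remainder
$B(\theta',\theta)=E(\theta')-E(\theta)-\ip{\nabla E(\theta)}{v}$ equals
\begin{align*}
\frac1{2\beta}\sum_{i,j}W_{ij}\big(e^{\beta s_{ij}}-1-\beta s_{ij}\big)
+\frac12\sum_{i,j}W_{ij}\ip{v_i}{v_j}.
\end{align*}
Both sums are non-negative, the second by equation~\eqref{EqnTensor}.
Suppose that both vanish. Then $s=0$, so that $\theta_i=\theta_j$ implies
$v_i=v_j$. In addition, $\sum_ip(\theta_i)v_i=0$ for every polynomial $p$.
Choosing $p$ to isolate one of the distinct points $\theta_i$ gives $v=0$.

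\paragraph{Bounds on the gain:}
For unit vectors $a,b$ and scalars $r,r'$, we have
\begin{align}\label{EqnPolar}
\ip{ra-r'b}{a-b}=\tfrac12(r+r')\|a-b\|^2 .
\end{align}
Since $\nabla_iE(\theta)=Z_i(x_i^+-x_i)/h$, it follows that
\begin{align*}
\Delta=\sum_iZ_i\frac{r_i+r_i^+}{2h}\|\theta_i^+-\theta_i\|^2+B(\theta^+,\theta).
\end{align*}
This gives the first bound in part (a). The second holds because the
component of $\theta_i^+$ orthogonal to $\theta_i$ is $hg_i/r_i^+$. Finally,
we have $\Delta\ge B(\theta^+,\theta)$. The function $B$ is continuous on
the compact set $\Sph\times\Sph$ and vanishes only on the diagonal, which
gives part (b).

\section{Proof of Theorem~\ref{ThmPost}}\label{AppPost}

The following lemma applies to both networks. Let $w_i^t$ denote the
quantity $r_i+r_i^+$ of Proposition~\ref{PropAscent} at layer $t$.

\begin{lems}\label{LemTrap}
Suppose that a trajectory satisfies $\theta^{t_k}\to\theta^*$, where
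$t_k\to\infty$. Suppose also that there are a neighborhood $\Nb$ of
$\theta^*$ and a constant $C_0$ such that, for large $k$,
\begin{align*}
\max_iw_i^t\le C_0\min_iw_i^t\qquad
\text{whenever $t\ge t_k$ and }\theta^{t_k},\dots,\theta^t\in\Nb .
\end{align*}
Then $\{\theta^t\}$ has finite length and converges to $\theta^*$.
\end{lems}
\noindent See Appendix~\ref{AppTrap} for the proof of this lemma.

\paragraph{Convergence to a critical point:}
Under post-normalization we have $1\le w_i^t\le2+h_0$, so that
Lemma~\ref{LemTrap} applies at any limit point $\theta^*$. Finite length
and the bound~\eqref{EqnAscent} give $\sum_th_t\|g(\theta^t)\|<\infty$.
Since $H_t\to\infty$, we obtain $g(\theta^*)=0$, which proves part (a).

\medskip
For part (b), let $h=\lim_th_t$. Since
$\ip{\theta_i^{t+1}}{\theta_i^t}>0$ for large $t$, any limit $\theta^*$
satisfies $1+h\lambda_i\ge0$ for all $i$. Fix such a critical point that is
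not a consensus. For a neighborhood $\Nb$ of $\theta^*$, let $S_t$ be the
set of states at layer $t$ whose forward orbit stays in $\Nb$. It suffices
to find $\Nb$ such that $S_t$ is null for all large $t$. Indeed, countably
many such neighborhoods cover all of these critical points, and
Lemma~\ref{LemNull} then yields the claim. Write
$\Phi_\eta(\theta)=N(\theta+\eta A(\theta))$.

\paragraph{Case 1: $1+h\lambda_i>0$ for all $i$.}
The map $(\eta,\theta)\mapsto\Phi_\eta(\theta)$ is smooth near
$(h,\theta^*)$, and $\Phi_0$ is the identity. In a chart around $\theta^*$,
the maps $f_t=(\Phi_{h_t}-\mathrm{id})/h_t$ therefore converge in $C^1$ to
some $f$. By equation~\eqref{EqnDA},
\begin{align*}
D\Phi_h(\theta^*)=(I+h\Lambda)^{-1}(I+hZ^{-1}K),\qquad
Df(\theta^*)=(I+h\Lambda)^{-1}Z^{-1}(K-Z\Lambda).
\end{align*}
The second operator is a positive definite operator times a symmetric one.
Its eigenvalues $\sigma$ are real, and one is positive by
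Lemma~\ref{LemLandscape}. The first operator equals $I+hDf(\theta^*)$ and
has positive eigenvalues, so that $h\sigma>-1$. Lemma~\ref{LemCone} applies
with $\gamma_t=h_t$.

\paragraph{Case 2: $1+h\lambda_i=0$ for some $i$.}
Let $L=I+hZ^{-1}K$, evaluated at $\theta^*$; this operator is invertible.
In what follows, $o(\cdot)$ refers to $\Nb$ shrinking and $t\to\infty$.
Suppose that $\theta,\theta'\in S_t$ have the same image $\theta^+\in\Nb$,
and put $v=\theta-\theta'$. Then
\begin{align*}
0=\Pi_{\theta^+}\big(v+h_t(A(\theta)-A(\theta'))\big)
=L\Pi_{\theta^*}v+o(\|v\|).
\end{align*}
Since $\Pi_{\theta^*}v=v+o(\|v\|)$, we get $v=0$. Thus $\Phi_{h_t}$ is
injective on $S_t$. The absolute value of its Jacobian determinant on $S_t$
is
\begin{align*}
\big(\det L+o(1)\big)\prod_j\|\theta_j+h_tA_j(\theta)\|^{-(d-1)}.
\end{align*}
The norms in this product are bounded and one of them is $o(1)$, so we may
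assume that the expression is at least $2$. Since
$\Phi_{h_t}(S_t)\subseteq S_{t+1}$, we obtain
$\operatorname{vol}(S_{t+1})\ge2\operatorname{vol}(S_t)$ for all large $t$.
As $\Sph$ has finite volume, these sets are null.

\subsection{Proof of Lemma~\ref{LemTrap}}\label{AppTrap}

The gaps $e_t=E(\theta^*)-E(\theta^t)$ decrease to zero. The function $E$
is analytic on $\Sph$, with gradient $Zg$. After shrinking $\Nb$, the
\L ojasiewicz inequality~\cite{loj} provides $\vartheta\in(0,1)$ such that
$|E-E(\theta^*)|^\vartheta\le C\|g\|$ on $\Nb$. As long as
$\theta^{t_k},\dots,\theta^t\in\Nb$, the bounds~\eqref{EqnAscent} imply
\begin{align*}
e_t-e_{t+1}\ge\frac{\min_iw_i^t}{2h_t}\|\theta^{t+1}-\theta^t\|^2
\ge\frac1{2C_0}\|\theta^{t+1}-\theta^t\|\,\|g(\theta^t)\|.
\end{align*}
If $e_t>0$, concavity gives
$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge
(1-\vartheta)e_t^{-\vartheta}(e_t-e_{t+1})\ge c\|\theta^{t+1}-\theta^t\|$.
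If $e_t=0$, then $\theta^{t+1}=\theta^t$. Hence the length of the path from
layer $t_k$ up to its first exit from $\Nb$ is at most
$e_{t_k}^{1-\vartheta}/c$. For large $k$ no exit can occur, and the claim
follows.

\section{Proofs related to pre-normalization}

In this appendix, we prove Theorems~\ref{ThmPre} and~\ref{ThmFlow}, along
with two supporting lemmas.

\subsection{Proof of Theorem~\ref{ThmPre}}\label{AppPre}

Let $F(x)=x+A(N(x))$, so that layer $t$ is the map
$x\mapsto h_tF(x/h_t)$. Write $\Delta(x)=E(N(F(x)))-E(N(x))$, and define
\begin{align*}
\Omega_\delta=\big\{x\in\Xs\;\mid\;F(x)\in\Xs,\ \ \Delta(x)\le\delta,\ \
\|A_i(N(x))\|\le r_i+\delta\text{ for all }i\big\}.
\end{align*}
The proof depends on the following expansion lemma.

\begin{lems}\label{LemExpand}
There are constants $\delta,C>0$, depending only on $(n,d,\beta)$, such
that $F$ is injective on $\Omega_\delta$, and
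\begin{align*}
\det DF(x)\ge e^{-C\Delta(x)}\Big(1+\frac1{n^2\rho(x)}\Big)
\qquad\text{for all }x\in\Omega_\delta .
\end{align*}
\end{lems}
\noindent See Appendix~\ref{AppExpand} for its proof. We fix this $\delta$,
and write $\rho_t=\rho(x^t)$.

\paragraph{Entering the region of expansion:}
We claim that every trajectory satisfies $x^t/h_t\in\Omega_\delta$ for all
large $t$. The gains tend to zero, so we need only check that
$\|A_i(\theta^t)\|\le r_i^t/h_t+o(1)$. This is immediate unless
$r_i^t\le h_t$. In that case $r_i^{t+1}\le2h_t$, and
Proposition~\ref{PropAscent} gives
$\|g_i^t\|\le2\|\theta_i^{t+1}-\theta_i^t\|=o(1)$. As for the radial part,
for large $t$ we have
\begin{align*}
r_i^t+h_t\lambda_i^t=\ip{x_i^{t+1}}{\theta_i^t}>0,\qquad\text{and}\qquad
h_{t-1}\lambda_i^{t-1}\le\ip{x_i^t}{\theta_i^{t-1}}\le r_i^t .
\end{align*}
Since $h_{t-1}\ge h_t$ and $\lambda_i^t-\lambda_i^{t-1}\to0$, we conclude
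that $|\lambda_i^t|\le r_i^t/h_t+o(1)$, as required.

\paragraph{Volume bound:}
Fix integers $t_0$ and $b$. Let $S$ be the Borel set of states at layer
$t_0$ with norm at most $b$ whose forward orbit satisfies
$x^t/h_t\in\Omega_\delta$ for all $t\ge t_0$. By Lemma~\ref{LemExpand}, the
map $x^{t_0}\mapsto x^t$ is injective on $S$. Every token in its image has
norm at most $b+H_t$. The gains along an orbit sum to at most
$\max_\Sph E$, so the change of variables formula gives
\begin{align*}
\int_S\;\prod_{\tau=t_0}^{t-1}\Big(1+\frac{h_\tau}{n^2\rho_\tau}\Big)\,dx^{t_0}
\le C(b+H_t)^{nd}.
\end{align*}
By Fatou's lemma, the product divided by $H_t^{nd}$ has a finite limit
inferior almost everywhere on $S$. We take logarithms, and use the bound
$\log(1+a/n^2)\ge n^{-2}a/(1+a)$ for $a\ge0$, to obtain
\begin{align}\label{EqnCost}
\liminf_{t\to\infty}\;\frac1{\log H_t}\sum_{\tau<t}
\frac{h_\tau}{h_\tau+\rho_\tau}\le n^3d .
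\end{align}
By the previous paragraph, every trajectory passes through one of the
countably many sets $S$. Lemma~\ref{LemNull} then shows that the
bound~\eqref{EqnCost} holds for almost every input.

\paragraph{A limit point at which all norms grow:}
Fix a trajectory satisfying~\eqref{EqnCost}. Set $\kappa=n^3d+1$, and choose
$L>1$ such that $L-1>\kappa\log L$. Consider the windows
$\mathcal W_k=\{t\mid L^k\le H_t<L^{k+1}\}$. By the bound~\eqref{EqnCost},
there are infinitely many $k$ for which
\begin{align*}
\sum_{t\in\mathcal W_k}\frac{h_t}{h_t+\rho_t}\le\kappa\log L .
\end{align*}
Let $X$ be the piecewise linear path with $X(H_t)=x^t$, and define
$\xi^k(\sigma)=L^{-k}X(L^k\sigma)$ for $\sigma\in[1,L]$. Each $\xi_i^k$ is
$1$-Lipschitz, and $\|\xi_i^k(1)\|\le1+o(1)$. Along a subsequence of these
$k$, the paths $\xi^k$ converge uniformly to a path $\xi$ with
$\|\xi_i(1)\|\le1$. The mesh $L^{-k}h_t$ tends to zero, so Fatou's lemma
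yields
\begin{align}\label{EqnWindow}
\int_1^L\frac{d\sigma}{\min_i\|\xi_i(\sigma)\|}\le\kappa\log L .
\end{align}
A zero of the Lipschitz function $\min_i\|\xi_i\|$ would make this integral
infinite. Hence $\rho_t\ge cL^k$ on $\mathcal W_k$ for large $k$ in the
subsequence. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big(\sum_{t\in\mathcal W_k}\|\theta^{t+1}-\theta^t\|\Big)^2\le
\Big(\sum_{t\in\mathcal W_k}\frac{h_t}{\rho_t}\Big)
\Big(\sum_{t\in\mathcal W_k}\frac{\rho_t}{h_t}\|\theta^{t+1}-\theta^t\|^2\Big).
\end{align*}
The first factor is bounded. By inequality~\eqref{EqnAscent}, the second is
at most twice the total gain over $\mathcal W_k$, which tends to zero.
Therefore $N(\xi(\sigma))$ equals a constant $\theta^*$, and
$\xi(\sigma)=\xi(1)+(\sigma-1)A(\theta^*)$. It follows that $\theta^*$ is
critical, and that
$\|\xi_i(\sigma)\|=\|\xi_i(1)\|+(\sigma-1)\lambda_i(\theta^*)$.

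If $\lambda_i(\theta^*)\le0$ for some $i$, then $\|\xi_i\|\le1$ on $[1,L]$.
The integral~\eqref{EqnWindow} is then at least $L-1$, contrary to the
choice of $L$. We have thus found a critical point $\theta^*$ with all
$\lambda_i(\theta^*)>0$, and layers $t_k\to\infty$ such that
$\theta^{t_k}\to\theta^*$ and $\rho_{t_k}\ge c_1H_{t_k}$ for some $c_1>0$.

\paragraph{Convergence of the sequence:}
After decreasing $c_1$, choose a neighborhood $\Nb$ of $\theta^*$ on which
all $\lambda_i\ge c_1$. We always have $r_i^{t+1}\ge r_i^t+h_t\lambda_i^t$
and $r_i^t\le r_i^0+H_t$. For large $k$, as long as
$\theta^{t_k},\dots,\theta^t\in\Nb$, it follows that
$c_1H_t\le w_i^t\le5H_t$. Lemma~\ref{LemTrap} gives $\theta^t\to\theta^*$.
Summing the recursion~\eqref{EqnPre}, we find that
\begin{align*}
y^t:=x^t/H_t\;\to\;y^*:=A(\theta^*)=\Lambda\theta^*\in\Xs .
\end{align*}

\paragraph{Escaping saddle points:}
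The rescaled iterates satisfy
\begin{align}\label{EqnRescaled}
y^{t+1}=y^t+\gamma_tf(y^t),\qquad\text{where}\quad f(y)=A(N(y))-y
\quad\text{and}\quad\gamma_t=h_t/H_{t+1}\le1 .
\end{align}
We have $\sum_t\gamma_t=\infty$, because
$\prod_{\tau=1}^{t-1}(1-\gamma_\tau)=H_1/H_t\to0$. Moreover,
$I+Df(y^*)=DA(\theta^*)\Lambda^{-1}\Pi_{\theta^*}$. By
equation~\eqref{EqnDA}, this operator has the same non-zero eigenvalues as
$(Z\Lambda)^{-1}K$. Hence the spectrum of $Df(y^*)$ is real and contained in
$[-1,\infty)$. If $\theta^*$ is not a consensus, then
Lemma~\ref{LemLandscape} shows that it contains a positive number, and
Lemma~\ref{LemCone} applies at $y^*$.

We cover all such points $y^*$ by countably many of the resulting
neighborhoods, and apply Lemma~\ref{LemNull}. For almost every input, the
limit $\theta^*$ is therefore a consensus $(u,\dots,u)$. In that case
$y^*=(u,\dots,u)$, which completes the proof.

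\subsection{Proof of Lemma~\ref{LemExpand}}\label{AppExpand}

Given $\theta,\theta'\in\Sph$, let $v=\theta-\theta'$. A prime denotes
evaluation at $\theta'$, and a bar denotes the average of the values at
$\theta$ and $\theta'$. Define
\begin{align*}
\mu^2=\ip{\nabla E(\theta)-\nabla E(\theta')}{v},\qquad
Q=\sum_i\bar Z_i\ip{A_i-A_i'}{v_i},\qquad
\alpha_i=\ip{\bar A_i}{v_i}.
\end{align*}
By strict convexity, $\mu>0$ unless $\theta=\theta'$. The next lemma shows
that softmax attention retains part of the monotonicity of $\nabla E$. Its
essential feature is that tokens with small attention output do not
contribute to the error term.

\begin{lems}\label{LemMono}
There is a constant $\delta_0>0$, depending only on $(n,d,\beta)$, such
that whenever $\|\theta-\theta'\|\le\delta_0$, we have
\begin{align}\label{EqnMono}
Q\ge\frac{\mu^2}{n}-\frac1{\delta_0}\sum_{i\in\mathcal I(\theta)}\alpha_i^2,
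\qquad\text{where }\mathcal I(\theta)=\{i\mid\|A_i(\theta)\|>\delta_0\}.
\end{align}
\end{lems}
\noindent See Appendix~\ref{AppMono} for the proof of this lemma.

\medskip
Take $\delta\le\delta_0/2$, and let $x\in\Omega_\delta$ and $\theta=N(x)$.
For $i\in\mathcal I(\theta)$, the definition of $\Omega_\delta$ and the
bounds~\eqref{EqnAscent} give
\begin{align}\label{EqnSmallG}
r_i\ge\delta_0/2,\qquad\text{and}\qquad
\|g_i\|^2\le2(r_i+1)\Delta(x)\le Cr_i\Delta(x).
\end{align}
None of the constants $C$ in this subsection depends on $\delta$.

\paragraph{Injectivity:}
Suppose that $F(x)=F(x')$ with $x'\in\Omega_\delta$, and let
$\theta'=N(x')$. Proposition~\ref{PropAscent}(b) gives
$\|v\|\le2\omega(\delta)$, which is at most $\delta_0$ for small $\delta$.
The map $A$ is Lipschitz, and $\ip{\theta_i}{v_i}=\|v_i\|^2/2$, so that
$|\alpha_i|\le(\|g_i\|+C\|v\|)\|v_i\|$. By the bounds~\eqref{EqnSmallG},
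\begin{align*}
\alpha_i^2\le C\big(\delta+\omega(\delta)^2\big)r_i\|v_i\|^2
\qquad\text{for }i\in\mathcal I(\theta).
\end{align*}
Take the inner product of $x_i-x_i'+A_i-A_i'=0$ with $\bar Z_iv_i$, and sum
over $i$. For small enough $\delta$, equation~\eqref{EqnPolar} and
Lemma~\ref{LemMono} yield
\begin{align*}
0=\sum_i\bar Z_i\frac{r_i+r_i'}2\|v_i\|^2+Q\ge\frac14\sum_ir_i\|v_i\|^2 .
\end{align*}
Thus $\theta=\theta'$, and so $x=F(x)-A(\theta)=x'$.

\paragraph{Lower bound on the determinant:}
Given $v\in\Tan_\theta$, apply Lemma~\ref{LemMono} with
$\theta'=N(\theta-\epsilon v)$, divide by $\epsilon^2$, and let
$\epsilon\to0$. Together with the bounds~\eqref{EqnSmallG}, this gives
\begin{align*}
\ip{v}{Z\Pi_\theta DA\,v}\ge\frac1n\ip{v}{Kv}
-\frac1{\delta_0}\sum_{i\in\mathcal I(\theta)}\ip{g_i}{v_i}^2
\ge\frac1n\ip{v}{Kv}-C_1\Delta(x)\ip{v}{ZRv}.
\end{align*}
We choose $\delta$ so that $C_1\delta\le1/2$. The symmetric part of
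$ZR+Z\Pi_\theta DA$ on $\Tan_\theta$ is then at least
$(1-C_1\Delta(x))(ZR+K/n)$. A matrix with positive definite symmetric part
has determinant at least that of its symmetric part, because
$\det(I+S)\ge1$ for skew-symmetric $S$. Since
$DF=I+DA\,R^{-1}\Pi_\theta$, Sylvester's identity gives
\begin{align*}
\det DF(x)=\frac{\det_{\Tan_\theta}(ZR+Z\Pi_\theta DA)}{\det_{\Tan_\theta}(ZR)}
\ge\big(1-C_1\Delta(x)\big)^{nd}\Big(1+\frac1n\tr\big((ZR)^{-1}K\big)\Big).
\end{align*}
In an orthonormal basis of vectors supported on single tokens, each
diagonal entry of $K$ is at least $e^\beta\ge Z_i/n$. The trace is
therefore at least $1/(n\rho(x))$, and the claim follows with
$C=2ndC_1$.

\subsection{Proof of Lemma~\ref{LemMono}}\label{AppMono}

Define $a_{ij}=\ip{v_i}{\bar\theta_j}$, so that
\begin{align*}
s_{ij}:=\ip{\theta_i}{\theta_j}-\ip{\theta_i'}{\theta_j'}=a_{ij}+a_{ji},
\qquad\text{and}\qquad s_{ii}=0.
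\end{align*}
By the mean value theorem,
$W_{ij}-W'_{ij}=\beta\widetilde W_{ij}s_{ij}$, where $\widetilde W$ is
symmetric and $\widetilde W_{ij}$ lies between $W_{ij}$ and $W'_{ij}$.
Applying the identity $pq-p'q'=\bar p(q-q')+(p-p')\bar q$ to the products
$W_{ij}\theta_j$ and $Z_iA_i$ gives
\begin{align}
\mu^2&=\sum_{i,j}\bar W_{ij}\ip{v_i}{v_j}
+\frac\beta2\sum_{i,j}\widetilde W_{ij}s_{ij}^2,\label{EqnMu}\\
Q&=\mu^2-\Gamma,\qquad\text{where }
\Gamma=\beta\sum_{i,j}\widetilde W_{ij}s_{ij}\alpha_i .\label{EqnQ}
\end{align}

Suppose that the lemma is false. For each integer $m\ge1$, choose a pair
$\theta\ne\theta'$ that violates it with $\delta_0=1/m$. After passing to a
subsequence, both members of the pair converge to some $\theta^*$. We use
stars for evaluation at $\theta^*$, and we call a maximal set of indices
with the same value of $\theta_i^*$ a \emph{cluster}. All limits below are
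taken as $m\to\infty$.

\paragraph{Step 1: Quantities controlled by $\mu$.}
By equations~\eqref{EqnTensor} and~\eqref{EqnMu}, we have
$s_{ij}=O(\mu)$, and
\begin{align}\label{EqnMoments}
\Big\|\sum_i\theta_i^{\otimes k}\otimes v_i\Big\|^2\le2\,k!\,\beta^{-k}\mu^2
\qquad\text{for all }k\ge0 .
\end{align}
The same bound holds with $\theta'$ in place of $\theta$. We draw three
consequences.
\begin{enumerate}
\item[(i)] \emph{We have $a_{ij}=O(\mu)$.} The matrix
$U=\sum_iv_i\bar\theta_i^\top$ is $O(\mu)$ by the case $k=1$, and
$\sum_{i,j}a_{ij}^2=\frac12\sum_{i,j}s_{ij}^2-\tr(U^2)$.
\item[(ii)] \emph{On the unit ball, the function
$\varphi(z)=\sum_je^{\beta\ip{z}{\theta_j}}v_j$ has supremum norm and
Lipschitz constant $O(\mu)$.} This follows by expanding the exponential and
using the bound~\eqref{EqnMoments}.
\item[(iii)] \emph{For each cluster $\mathcal C$, we have
$\sum_{i\in\mathcal C}v_i=O(\mu)$.} To see this, let
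\begin{align*}
q(z)=\prod_{j\notin\mathcal C}\big(1-\ip{\theta_j}{z}\big),\qquad
p(z)=1-\prod_{i\in\mathcal C}\Big(1-\frac{q(z)}{q(\theta_i)}\Big).
\end{align*}
For $i\in\mathcal C$ and large $m$, the values $q(\theta_i)$ are bounded
away from zero. Thus $p$ has degree at most $n^2$ and bounded coefficients.
Moreover, $p(\theta_i)$ equals one for $i\in\mathcal C$ and zero otherwise,
so the bound~\eqref{EqnMoments} gives the claim.
\end{enumerate}
By (i), we may assume that $a_{ij}/\mu\to a_{ij}^*$. We also have
\begin{align*}
\alpha_i=\sum_j\bar P_{ij}a_{ij}+\frac14\sum_j(P_{ij}-P'_{ij})\ip{v_i}{v_j}.
\end{align*}
Since $P-P'=O(\mu)$ and $v\to0$, it follows that
$\alpha_i/\mu\to\alpha_i^*:=\sum_jP_{ij}^*a_{ij}^*$. In particular, the
ratio $Q/\mu^2$ is bounded.

\paragraph{Step 2: The vector $\alpha^*$ sums to zero on each cluster.}
Fix a cluster $\mathcal C$ and an index $\ell\in\mathcal C$. If
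$A_\ell^*\neq0$, then $\mathcal C\subseteq\mathcal I(\theta)$ for large
$m$. The failure of inequality~\eqref{EqnMono} gives
$m\sum_{i\in\mathcal C}\alpha_i^2/\mu^2=O(1)$, so that $\alpha^*$ vanishes
on $\mathcal C$. Suppose instead that $A_\ell^*=0$. The rows of $P^*$
indexed by $\mathcal C$ coincide, and so (iii) gives
\begin{align*}
\sum_{i\in\mathcal C}\alpha_i^*
=\lim\sum_{i\in\mathcal C}\sum_jP_{\ell j}\frac{a_{ij}}\mu
=\lim\Big\langle\frac1\mu\sum_{i\in\mathcal C}v_i,\;
\sum_jP_{\ell j}\bar\theta_j\Big\rangle=0 .
\end{align*}
It follows in particular that $W^*\alpha^*=0$.

\paragraph{Step 3: Bounding $\Gamma$.}
Define $\zeta_i=\sum_jW_{ij}^*a_{ji}^*$. Since
$\zeta_i=\lim\ip{\bar\theta_i}{\varphi(\theta_i)}/\mu$, property (ii) shows
that $\zeta$ is constant on each cluster. By Step 2,
\begin{align*}
\frac\Gamma{\mu^2}\;\to\;\beta\sum_i\alpha_i^*\big(Z_i^*\alpha_i^*+\zeta_i\big)
=\beta\sum_iZ_i^*(\alpha_i^*)^2=:\chi .
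\end{align*}
On the other hand, since $s$ is symmetric with zero diagonal, we have
$\Gamma=\frac\beta2\sum_{i\ne j}\widetilde W_{ij}s_{ij}(\alpha_i+\alpha_j)$.
The Cauchy--Schwarz inequality and equation~\eqref{EqnMu} give
$\Gamma^2\le\mu^2\,\frac\beta2\sum_{i\ne j}\widetilde W_{ij}(\alpha_i+\alpha_j)^2$.
In the limit,
\begin{align*}
\chi^2\le\frac\beta2\sum_{i\ne j}W^*_{ij}(\alpha_i^*+\alpha_j^*)^2
=\chi+\beta\ip{\alpha^*}{W^*\alpha^*}-2\beta e^\beta\|\alpha^*\|^2
\le\Big(1-\frac2n\Big)\chi,
\end{align*}
where the last step uses $W^*\alpha^*=0$ and $Z_i^*\le ne^\beta$. Thus
$Q/\mu^2\to1-\chi\ge2/n$ by equation~\eqref{EqnQ}. However, the failure of
inequality~\eqref{EqnMono} requires that $Q/\mu^2<1/n$ for every $m$. This
contradiction proves the lemma.

\subsection{Proof of Theorem~\ref{ThmFlow}}\label{AppFlow}

We follow the proof of Theorem~\ref{ThmPre}. Since a flow is injective,
Lemma~\ref{LemExpand} is not needed.

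\paragraph{Volume expansion:}
Let $\Sigma_i$ be the covariance of the points $\theta_j$ under the weights
$P_{ij}$. On vectors orthogonal to $\theta_i$, the derivative of $A_i$ with
respect to $\theta_i$ is $P_{ii}I+\beta\Sigma_i$. Since $P_{ii}\ge1/n$, the
vector field has divergence at least $1/(n\rho(x))$. By Liouville's
formula, the flow up to time $t$ has Jacobian determinant at least
$\exp\big(\frac1n\int_0^td\tau/\rho(x(\tau))\big)$.

\paragraph{Global existence:}
Tokens move with speed at most one. Fix a bounded set of inputs and a
finite time horizon. Within this horizon, the inputs whose solution ceases
to exist during $(k\epsilon,(k+1)\epsilon]$ satisfy
$\rho(x(k\epsilon))\le\epsilon$. The flow does not decrease volume, so these
inputs have measure $O(\epsilon^d)$. Summing over $k$ gives
$O(\epsilon^{d-1})$, which tends to zero with $\epsilon$.

\paragraph{Convergence:}
The volume bound and Fatou's lemma now give, for almost every input,
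\begin{align*}
\liminf_{t\to\infty}\frac1{\log t}\int_0^t\frac{d\tau}{\rho(x(\tau))}\le n^2d .
\end{align*}
Along a solution we have $\dot r_i=\lambda_i$, $\dot\theta_i=g_i/r_i$ and
$\dot E=\sum_iZ_ir_i\|\dot\theta_i\|^2$. The window argument applies to
$\xi^k(\sigma)=L^{-k}x(L^k\sigma)$, with integrals in place of sums. It
yields a critical point $\theta^*$ with all $\lambda_i>0$, and times
$t_k\to\infty$ with $\theta(t_k)\to\theta^*$ and $\rho(x(t_k))\ge ct_k$.
While $\theta$ stays near $\theta^*$ after time $t_k$, all norms are of
order $t$, and so $\dot E\ge c\|\dot\theta\|\|g\|$. As in
Lemma~\ref{LemTrap}, this part of the path has length at most
$C(E(\theta^*)-E(\theta(t_k)))^{1-\vartheta}$. Hence $\theta(t)\to\theta^*$
and $x(t)/t\to y^*=\Lambda\theta^*$.

\paragraph{Escaping saddle points:}
The path $y(\tau)=e^{-\tau}x(e^\tau)$ solves $\dot y=f(y)$, with $f$ as in
equation~\eqref{EqnRescaled}. The time-one map $\Psi$ of this equation has
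derivative $\exp(Df(y^*))$ at $y^*$. Its eigenvalues are positive, and one
exceeds $1$ unless $\theta^*$ is a consensus. We apply Lemma~\ref{LemCone}
with $\gamma_t=1$ and $f_t=\Psi-\mathrm{id}$. Flow maps are
diffeomorphisms onto their images, so the covering argument shows that
$\theta^*$ is a consensus for almost every input. Then
$\dot r_i=\lambda_i\to1$.

\section{Proof of Corollary~\ref{CorRates}}\label{AppRates}

Let $D_t=\max_{i,j}\|\theta_i^t-\theta_j^t\|$. For almost every input,
$D_t\to0$ by Theorems~\ref{ThmPost} and~\ref{ThmPre}, and no two tokens
ever coincide, by Lemma~\ref{LemNull}. For fixed $\theta$, the map
$z\mapsto\sum_je^{\beta\ip{z}{\theta_j}}\theta_j/\sum_je^{\beta\ip{z}{\theta_j}}$
has derivative equal to $\beta$ times a covariance matrix of the points
$\theta_j$. Consequently,
\begin{align}\label{EqnCubic}
\|A_i(\theta^t)-A_j(\theta^t)\|\le\beta D_t^2\,\|\theta_i^t-\theta_j^t\| .
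\end{align}
We also use the following identity for non-zero vectors:
\begin{align}\label{EqnAngle}
\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|^2
=\frac{\|a-b\|^2-(\|a\|-\|b\|)^2}{\|a\|\,\|b\|}.
\end{align}

\paragraph{Post-normalization:}
Fix a large $t$, and let $z_i=\theta_i+h_tA_i$ and
$\ell=\|\theta_i-\theta_j\|$. Both $\lambda_i$ and $\|A_i\|$ lie in
$[1-D_t^2/2,1]$, so that $\|z_i\|=(1+h_t)(1+O(h_tD_t^2))$. The
bound~\eqref{EqnCubic} gives $\|z_i-z_j\|=(1+O(h_tD_t^2))\ell$. Moreover,
\begin{align*}
\lambda_i-\lambda_j
=\Big\langle\theta_i-\theta_j,\,A_i-\frac{\theta_i+\theta_j}2\Big\rangle
+\ip{\theta_j}{A_i-A_j}=O(D_t\ell),
\end{align*}
whence $\|z_i\|-\|z_j\|=O(h_tD_t\ell)$. By equation~\eqref{EqnAngle},
\begin{align*}
\|\theta_i^{t+1}-\theta_j^{t+1}\|
=\frac{1+O(h_tD_t^2)}{1+h_t}\,\|\theta_i^t-\theta_j^t\| .
\end{align*}
Thus $D_{t+1}\le(1-ch_t)D_t$ for large $t$, and so
$\sum_th_tD_t^2<\infty$. The product of the numerators converges to a
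positive number, which proves part (a).

\paragraph{Pre-normalization:}
For large $t$ we have $\rho_t\ge H_t/2$, and equation~\eqref{EqnAngle}
gives $\|\theta_i^t-\theta_j^t\|\le2\|x_i^t-x_j^t\|/H_t$. By the
bound~\eqref{EqnCubic}, the difference $b^t=x_i^t-x_j^t$ satisfies
\begin{align*}
\|b^{t+1}-b^t\|\le\epsilon_t\|b^t\|,\qquad\text{where }
\epsilon_t=2\beta D_t^2h_t/H_t .
\end{align*}
Since $D_t\to0$, we have $1+\epsilon_t\le(H_{t+1}/H_t)^{1/2}$ for large
$t$. Hence $\|b^t\|=O(H_t^{1/2})$ for every pair of tokens, and
$D_t^2=O(1/H_t)$. It follows that $\epsilon_t=O(h_t/H_t^2)$ is summable.
Therefore $b^t$ converges to a non-zero limit, which proves part (b).

\end{document}
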